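# Hard Thresholding from Zero Completes Random Tucker Tensors of Proportional Rank Down to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor iterative hard thresholding (TIHT) and its variance reduced form (TSVRG) are run on completion problems with the truncated higher-order singular value decomposition (HOSVD). Their convergence theory assumes a restricted isometry property, which entry sampling does not have, and an almost optimal projection, which the HOSVD is not.

We determine the exact recovery threshold of both methods, started from zero and run with a constant step size, when the Tucker ranks are fixed fractions $\alpha_1,\dots,\alpha_d$ of a growing side length. The tensor has order $d\ge3$, a Gaussian core and well-conditioned, strongly incoherent factors. Each entry is observed independently with a fixed probability $p$. If $p>\alpha_1\cdots\alpha_d$, then with probability tending to one the iterates converge to the tensor at a linear rate independent of the dimension. This holds for TIHT in an explicit range of steps that includes the unit step, and for TSVRG with fixed numbers of random blocks and inner iterations and a small step. If $p<\alpha_1\cdots\alpha_d$, no method recovers the tensor. For TIHT we also find the limiting error at every iteration and the exact exponential rate.

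*Mathematics subject classification:* 15A69, 15A83, 60B20, 90C26.

*Key words:* Tensor completion, Iterative hard thresholding, Stochastic variance reduced gradient, Tucker rank, Phase transition.

## 1. Introduction

Multiway data often arrive with entries missing, and low rank is the usual hypothesis under which the gaps can be filled. Let $\mathcal X^*$ be a tensor of Tucker rank $r=(r_1,\dots,r_d)$, and let $D$ be the operator that keeps the observed entries and sets the others to zero. The completion problem is

$$\min_{\mathcal X}\ \tfrac12\|D(\mathcal X-\mathcal X^*)\|_F^2\qquad\text{s.t.}\quad \operatorname{rank}(\mathcal X)\le r. \tag{1.1}$$

The simplest method for (1.1) is TIHT [17], which alternates a gradient step with a truncated HOSVD. Grotheer et al. [8] studied a stochastic version. Li, Xu, Lu, Han and Shen [15] combined it with the variance reduction of [12] to obtain TSVRG.

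The theorems in these papers do not apply to (1.1). They assume the tensor restricted isometry property, whereas $D$ annihilates a rank-one tensor as soon as one entry is missing. Their proofs also need the truncation to be nearly optimal, whereas the HOSVD is optimal only within a factor $\sqrt d$. Yet the experiments of [15] are all completion problems, with 30% to 90% of the entries observed and Tucker ranks up to three quarters of the side length. They raise the question of which pairs of rank and sample ratio the iteration can handle.

Existing completion guarantees concern other algorithms and smaller ranks. Gradient descent on Grassmannians [24], scaled gradient descent [20] and Riemannian gradient descent [23] start from specially built spectral estimates. For $n\times n\times n$ tensors they need $n^{3/2}$ entries times powers of the rank and of $\log n$; see [14] for a recent comparison. These bounds exceed $n^3$ when the rank is proportional to $n$.

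For matrices, convergence of hard thresholding was conjectured in [11] and proved in [7] with polynomial losses in the rank and condition number. Tanner and Wei [19] observed recovery close to the parameter count numerically. Vu, Chunikhina and Raich [22] related the local rate to the spectrum of a truncated random projection.

In this paper we answer the question for $d\ge3$ and $r_k=\lfloor\alpha_kn\rfloor$, for tensors with a Gaussian core and well-conditioned, strongly incoherent factors. Let $p$ be the sample ratio and put

$$\alpha=\alpha_1\cdots\alpha_d,\qquad \lambda_\pm=\Big(\sqrt{p(1-\alpha)}\pm\sqrt{\alpha(1-p)}\Big)^2. \tag{1.2}$$

The model has $(\alpha+o(1))n^d$ parameters. We prove the following as $n\to\infty$.

- If $p>\alpha$, then TIHT with any step up to an explicit bound, which is at least one, converges linearly from zero. So does TSVRG with a small constant step (Theorem 3.1). No separate initialization, trimming, regularization or sample splitting is used.
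- For every $p$, the error of TIHT at iteration $t$ has an explicit limit. For $p>\alpha$ and step $\eta$ the exact rate is $1-\eta\lambda_-$, whatever the fixed condition number (Theorem 4.1).
- If $p<\alpha$, recovery is impossible. For orthonormal factors, the limiting error curve of TIHT then levels off at the smallest error that any estimator can attain (Proposition 4.1).

To our knowledge, this is the first proof that either method converges globally on a completion problem.

The proof has two main steps. First, the HOSVD finds almost the right subspaces at every early iteration, although the relative error is then of order one. That long unfoldings reveal these subspaces is known from spectral initialization [16, 24]. We show that the required spectral gap persists along the trajectory, which for TIHT comes from a renewal identity.

Second, we must prevent the error from concentrating in a few directions later on. The Frobenius norm cannot do this, because $\|\mathcal X^*\|_F$ is of order $\sqrt n$ times the smallest singular value. We write the error as a small operator of low complexity applied to $\mathcal X^*$, plus a small remainder, and show that this description contracts.

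Section 2 fixes the algorithm and the model. Section 3 proves convergence, Section 4 gives the error curve and the converse, and Section 5 concludes.

## 2. The TSVRG Algorithm for Tensor Completion

Tensors have order $d\ge3$ and side $n$, and are identified with vectors in $\mathbb R^N$, $N=n^d$. We write $\mathcal X_{(k)}$ for the mode-$k$ unfolding. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For a projection, $P^\perp=I-P$.

An $n\times n$ matrix $Z$ defines the *mode operator* $Z^{[k]}\mathcal X=\mathcal X\times_kZ$. The normalized partial trace of an $N\times N$ matrix $K$ is the $n\times n$ matrix $\operatorname{tr}_kK$ given by

$$\langle Z,\operatorname{tr}_kK\rangle=n^{1-d}\langle Z^{[k]},K\rangle .$$

It is an average of principal submatrices of $K$, so $\|\operatorname{tr}_kK\|\le\|K\|$. Also $\|Z^{[k]}\|_F=n^{(d-1)/2}\|Z\|_F$.

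The truncated HOSVD is $\mathcal H_r(\mathcal Y)=\mathcal Y\times_1P_1'\cdots\times_dP_d'$, where $P_k'$ projects onto $r_k$ leading left singular vectors of $\mathcal Y_{(k)}$.

**The tensor.** Fix $\alpha_1,\dots,\alpha_d\in(0,1)$, $\theta\in(0,1]$ and $\gamma\in(0,1/2)$, and let $r_k=\lfloor\alpha_kn\rfloor$. We take

$$\mathcal X^*=n^{(1-d)/2}\,\mathcal G\times_1B_1\cdots\times_dB_d, \tag{2.1}$$

where $\mathcal G\in\mathbb R^{r_1\times\dots\times r_d}$ has independent standard normal entries and the $B_k\in\mathbb R^{n\times r_k}$ are deterministic. The scalar factor is only a normalization. Let $\Sigma_k=B_kB_k^T$, and let $P_k$ be the orthogonal projection onto the range of $B_k$. We assume

$$\theta I\preceq B_k^TB_k\preceq\theta^{-1}I,\qquad \|P_k-\alpha_kI\|_{\max}\le n^{-\gamma},\qquad \|\Sigma_k-\alpha_kI\|_{\max}\le n^{-\gamma}. \tag{2.2}$$

The entrywise bounds are a form of the strong incoherence of Candès and Tao [4]. By standard concentration, (2.2) holds for a suitable $\theta$ with probability tending to one if the factors are uniformly random orthonormal matrices, or if they have independent $N(0,1/n)$ entries.

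Put $P=\prod_kP_k^{[k]}$ and $\Sigma=\prod_k\Sigma_k^{[k]}$. Both are entrywise within $O(n^{-\gamma})$ of $\alpha I$.

**The observations.** Fix $p\in(0,1)$ and integers $M,s\ge1$. Independently of each other and of $\mathcal G$, the positions $\omega\in[N]$ receive labels $\xi_\omega\in\{0,\dots,M\}$, each nonzero label having probability $p/M$. Label $0$ means that the entry is missing. Let $D_l$ keep the entries with label $l$, so that $D=D_1+\dots+D_M$.

We use the block losses $\frac M2\|D_l(\mathcal X-\mathcal X^*)\|_F^2$, whose average is the loss in (1.1). With this scaling, the method of [15] reads as follows.

> **Algorithm 2.1: TSVRG from zero.**
>
> **Input:** $D\mathcal X^*$, the blocks, the rank $r$, the epoch length $s$ and the step $\eta$.
>
> Set $\mathcal X_0=\widetilde{\mathcal X}=0$. For $t=0,1,2,\dots$:
>
> 1. Choose $l_t\in[M]$.
> 2. Set $\mathcal Y_t=\mathcal X_t-\eta\big(MD_{l_t}(\mathcal X_t-\widetilde{\mathcal X})+D(\widetilde{\mathcal X}-\mathcal X^*)\big)$.
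> 3. Set $\mathcal X_{t+1}=\mathcal H_r(\mathcal Y_t)$.
> 4. If $s$ divides $t+1$, set $\widetilde{\mathcal X}=\mathcal X_{t+1}$.

The sequence $(l_t)$ may be any sequence independent of $(\mathcal G,\xi)$. We condition on it, and all bounds are uniform in it. For $M=s=1$ the algorithm is TIHT.

Let $\Lambda=\lambda_+$ if $\alpha+p<1$, and $\Lambda=1$ otherwise. We consider two cases.

- **Case I (TIHT).** $M=s=1$ and $0<\eta\le1/\Lambda$. Put $\rho_*=1-\eta\lambda_-$.
- **Case II (TSVRG).** $p>\alpha$ and $0<\eta\le\eta_0$, where $\eta_0>0$ depends only on $p,\alpha,\theta,M,s$ and is chosen in Lemmas 3.5 and 3.7. Put $\rho_*=1-\eta\lambda_-/2$.

Throughout, $n$ is large. The constants $C,c>0$ depend only on the fixed parameters, and "with high probability" means with probability $1-o(1)$.

## 3. Linear Convergence Analysis

### 3.1. Products of projections and sampling operators

Let $\ell=\lceil(\log\log n)^2\rceil$ and $b=4\ell^2$.

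**Definition 3.1.** A *flat letter* is a deterministic $N\times N$ matrix $A$ with $\|A\|\le C$ and $\|A\|_{\max}\le Cn^{-\gamma}$. A *diagonal letter* is a matrix $\operatorname{diag}(\phi(\xi_\omega))$ with $|\phi|\le C$. It is *centered* if $\mathbb E\phi(\xi_\omega)=0$. A *word* is a product of at most $\ell$ letters that are alternately flat and centered.

A superscript $\omega$ indicates that $\xi_\omega$ has been replaced by an independent copy. For centered $\phi$ and any function $f$ of the labels,

$$\mathbb E[\phi(\xi_\omega)f]=\mathbb E[\phi(\xi_\omega)(f-f^\omega)]. \tag{3.1}$$

Let $W$ be a product of at most $\ell$ contractions, each deterministic or a diagonal letter. Changing $\xi_\omega$ adds a multiple of $e_\omega e_\omega^T$ to each diagonal letter. Expand the product and group the terms by the first and last places at which this increment is chosen. This gives

$$W^\omega-W=\sum_{W',W''}c_{\omega,W',W''}\,W'e_\omega e_\omega^TW'',\qquad |c_{\omega,W',W''}|\le4. \tag{3.2}$$

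There are at most $\ell^2$ terms. In each, $W'$ is the part of $W$ before some diagonal letter and $W''$ is the part after some diagonal letter.

**Lemma 3.1.** *Let $W$ be a word.*

1. *If $W$ begins and ends with flat letters, then $\|W\|_{\max}\le n^{-\gamma/2}$ with probability at least $1-\exp(-\log^3n)$.*
2. *If $W$ contains a centered letter, then $\|\mathbb EW\|\le n^{-\gamma/2}$.*

*Proof.* We use a moment argument in the style of Stein's method [5]. Since $C^\ell=n^{o(1)}$, we may assume that all letters are contractions. Let $q=2\lceil\log^3n\rceil$.

For part 1, write $W=ASU$ with $A$ flat and $S=\operatorname{diag}(\phi(\xi_\omega))$. Let $m$ be the largest absolute entry of any proper subword that begins and ends with flat letters. Fix an entry $x=W_{ij}$. By (3.2),

$$\sum_\omega|x-x^\omega|^2\le b^2m^2,\qquad \sum_\omega|(U-U^\omega)_{\omega j}|^2\le b^2m^2 .$$

By (3.1),

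$$\mathbb Ex^q=\sum_\omega A_{i\omega}\,\mathbb E\,\phi(\xi_\omega)\Big[(U-U^\omega)_{\omega j}(x^\omega)^{q-1}+U_{\omega j}\big(x^{q-1}-(x^\omega)^{q-1}\big)\Big].$$

Apply the Cauchy–Schwarz inequality to both sums, using $|A_{i\omega}|\le m$ in the second. With $y=\|x\|_{L^q}$ and $z=b\|m\|_{L^q}$, Hölder's inequality then gives

$$y^q\le z(y+z)^{q-1}+qz^2(y+z)^{q-2}.$$

If $y>qz$, the right side is at most $(2e/q)y^q<y^q$. Hence $y\le qz$.

A maximum over at most $\ell^2N^2$ entries costs a factor at most $2$ in $L^q$. By induction on the length, the largest entry of $W$ and of its subwords of the same kind has $L^q$ norm at most $C(2qb)^\ell n^{-\gamma}=n^{-\gamma+o(1)}$. Markov's inequality proves part 1.

For part 2, remove a leading flat letter if there is one, and write $W=SU$. For unit vectors $u,v$, (3.1) gives

$$u^T(\mathbb EW)v=\sum_\omega u_\omega\,\mathbb E\,\phi(\xi_\omega)\,e_\omega^T(U-U^\omega)v .$$

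By (3.2), its absolute value is at most $b\,\mathbb E\max_{U'}\|U'\|_{\max}$, where $U'$ runs over the prefixes of $U$ that end with a flat letter. This is at most $n^{-\gamma+o(1)}$. ∎

The limiting spectral distribution of a randomly sampled incoherent projection is known [1, 13]. We need control of the extreme eigenvalues, which was observed numerically in [9] and posed as a problem in [13]. The trace used below appears in [13] and is analogous to the non-backtracking traces of [2].

**Lemma 3.2.** *Let $p>\alpha$ and $\varepsilon>0$. Let $V$ be a deterministic orthogonal projection with $\|V-\alpha I\|_{\max}\le Cn^{-\gamma}$. With high probability,*

$$(\lambda_--\varepsilon)V\preceq VDV\preceq(\Lambda+\varepsilon)V .$$

*Proof.* Put

$$A=\frac{V-\alpha I}{\sqrt{\alpha(1-\alpha)}},\qquad S=\frac{D-pI}{\sqrt{p(1-p)}},\qquad W_j=A(SA)^{j-1}.$$

Then $A^2=I+aA$ and $S^2=I+a'S$ for constants $a,a'$.

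By the two-subspace theorem [10], $\mathbb R^N$ is an orthogonal sum of lines and planes invariant under $V$ and $D$, both projections having rank one on each plane. On a plane where $VDV$ has the eigenvalue $\lambda$ in the range of $V$,

$$\det(SA)=1,\qquad \operatorname{tr}(SA)=\frac{\lambda-\alpha-p+2\alpha p}{\sqrt{\alpha(1-\alpha)p(1-p)}}. \tag{3.3}$$

Let $\varrho$ be the operator that acts on each line or plane as the larger of $1$ and the spectral radius of $SA$ there. Let $q=2\lceil\log^2n\rceil$. Checking each summand gives

$$\operatorname{tr}\varrho^q\le2\operatorname{tr}(SA)^q+3N. \tag{3.4}$$

Fix $\epsilon>0$ and a position $\omega$. Put $w_j=(W_j)_{\omega\omega}$ and $\vartheta=\max\{1+\epsilon,(\varrho^q)_{\omega\omega}^{1/q}\}$. Triangularization shows that $\|W_j\|\le Cj\varrho^j$ on each summand. By Jensen's inequality,

$$|w_j|\le Cq\vartheta^j\quad(j\le q),\qquad \|W_je_\omega\|\le Cq\vartheta^j\quad(j\le q/2).$$

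Let $h=\lfloor\ell/4\rfloor$. By Lemma 3.1, outside an event of probability $\ell\exp(-\log^3n)$ we have $|w_j|\le n^{-\gamma/2}$ for all $j\le2h$ and all $\omega$. The quadratic relations for $A$ and $S$ give

$$\|W_1e_\omega\|^2=1+aw_1,\qquad \|W_{j+1}e_\omega\|^2=\|W_je_\omega\|^2+a'w_{2j}+aw_{2j+1}.$$

Thus $\|W_he_\omega\|\le2$. For $h<j\le q/2$ it follows that

$$|w_j|=|\langle W_he_\omega,SW_{j-h}e_\omega\rangle|\le Cq(1+\epsilon)^{-h}\vartheta^j .$$

Hence $|w_j|\le q^{-3}\vartheta^j$ for all $j\le q/2$.

Resampling $\xi_\omega$ adds $\zeta e_\omega e_\omega^T$ to $S$, with $|\zeta|\le C$. Therefore

$$w_q^\omega-w_q=\sum_{i\ge2}\zeta^{i-1}\sum_{j_1+\dots+j_i=q}w_{j_1}\cdots w_{j_i}.$$

The inner sum has at most $q^{i-1}$ terms, and in each at most one index exceeds $q/2$. So $|w_q^\omega-w_q|\le C\vartheta^q/q$.

Now $\operatorname{tr}(SA)^q=\sum_\omega S_{\omega\omega}w_q$. By (3.1) and (3.4),

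$$\mathbb E\operatorname{tr}\varrho^q\le3N+\frac Cq\Big(N(1+\epsilon)^q+\mathbb E\operatorname{tr}\varrho^q\Big)+NC^q\ell e^{-\log^3n}.$$

Consequently $\mathbb E\operatorname{tr}\varrho^q\le CN(1+\epsilon)^q$, and $\|\varrho\|\le1+2\epsilon$ with high probability.

By (3.3), every plane then has $\lambda$ within $C\epsilon$ of $[\lambda_-,\lambda_+]$. A line in the range of $V$ has $\lambda=0$ or $\lambda=1$. On it, $(SA)^2$ equals $\frac{p(1-\alpha)}{\alpha(1-p)}$ or $\frac{(1-p)(1-\alpha)}{\alpha p}$, respectively. For small $\epsilon$ the first is excluded because $p>\alpha$, and the second is excluded when $\alpha+p<1$. ∎

Call a noncommutative polynomial in $P,D_1,\dots,D_M$ *short* if its degree is $O(\log\log n)$ and the sum of its absolute coefficients is $(\log n)^{O(1)}$.

The matrix $P-\alpha I$ is flat, and its square is a combination of itself and $I$. A product of diagonal letters is a multiple of $I$ plus a centered letter. Multiplying one factor at a time, we can therefore write a short polynomial as

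$$w=\bar w+\sum_Wc_WW,\qquad \bar w=\varphi_1(w)P+\varphi_0(w)P^\perp. \tag{3.5}$$

Here each word $W$ contains a centered letter, and $\sum|c_W|=(\log n)^{O(1)}$. The coefficients depend on the polynomial but not on $n$. By Lemma 3.1, $\|\mathbb Ew-\bar w\|\le n^{-c}$.

For fixed $w$, let $\tau(w)=\lim N^{-1}\mathbb E\operatorname{tr}w$. Then $\varphi_1(w)=\tau(Pw)/\alpha$ and $\varphi_0(w)=\tau(P^\perp w)/(1-\alpha)$. Since $\tau$ vanishes on words, $P$ and $D$ are free under $\tau$. The law of $PDP$ under $\varphi_1$ is therefore the Wachter law [21, Example 3.6.7]

$$\mu=\Big(1-\frac p\alpha\Big)_+\delta_0+\frac{(\alpha+p-1)_+}{\alpha}\,\delta_1+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\alpha\lambda(1-\lambda)}\mathbf 1_{[\lambda_-,\lambda_+]}\,d\lambda. \tag{3.6}$$

It is supported in $[0,\Lambda]$ and has mean $p$ and variance $v=\alpha p(1-p)$. Its Cauchy transform $h(z)=\int(z-\lambda)^{-1}d\mu$ satisfies

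$$\alpha z(1-z)h^2+\big((2\alpha-1)z+p-\alpha\big)h+1-\alpha=0. \tag{3.7}$$

We use two concentration bounds. In both, $Z$ is a fixed matrix with $\|Z\|_F\le1$, the failure probability is at most $2e^{-x}$, and we have used $n^{d-1}\ge n^2$.

First, let $K,K'$ be independent of $\mathcal G$, and put

$$\Xi_k(K,K')=(K\mathcal X^*)_{(k)}(K'\mathcal X^*)_{(k)}^T-\operatorname{tr}_k(K\Sigma K'^T).$$

Then $\langle Z,\Xi_k\rangle$ is a centered quadratic form in $\mathcal G$. Its matrix has Frobenius norm at most $Cn^{(1-d)/2}\|K\|\|K'\|$ and spectral norm at most $Cn^{1-d}\|K\|\|K'\|$. The Hanson–Wright inequality [18] gives

$$|\langle Z,\Xi_k(K,K')\rangle|\le C\|K\|\|K'\|\big(\sqrt x/n+x/n^2\big). \tag{3.8}$$

Second, if a function of the labels always satisfies $\sum_\omega\max|f-f^\omega|^2\le\sigma^2$, then $|f-\mathbb Ef|\le\sigma\sqrt{2x}$ [3, Theorem 6.7]. For $W$ as in (3.2), the function $f=\langle Z,\operatorname{tr}_kW\rangle$ satisfies this with $\sigma=bn^{(1-d)/2}$. Indeed, each term of (3.2) contributes the diagonal of a matrix of Frobenius norm at most $n^{1-d}\|Z^{[k]}\|_F$. Hence

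$$|\langle Z,\operatorname{tr}_k(W-\mathbb EW)\rangle|\le b\sqrt{2x}/n. \tag{3.9}$$

**Lemma 3.3.** *Let $w$ be short, and put $u_i=\varphi_i(wPw^T)$. With probability at least $1-e^{-n}$, for every $k$,*

$$(w\mathcal X^*)_{(k)}(w\mathcal X^*)_{(k)}^T=u_0I+\frac\alpha{\alpha_k}\Big[(u_1-u_0)P_k+\varphi_1(w)^2(\Sigma_k-P_k)\Big]+O(n^{-c})$$

*in the spectral norm.*

*Proof.* Apply (3.8), and then (3.9) to each monomial of $w\Sigma w^T$. Take $x=Cn$ and $Z=yz^T$, with $y,z$ in a $1/4$-net of the unit sphere. This shows that the left side is $\operatorname{tr}_k\mathbb E(w\Sigma w^T)+O(n^{-c})$.

The matrix $\Delta=\Sigma-P$ is flat and satisfies $P\Delta=\Delta P=\Delta$. By (3.5), $w\Delta w^T$ equals $\varphi_1(w)^2\Delta$ plus a combination of words that contain a centered letter. So

$$\mathbb E(w\Sigma w^T)=u_1P+u_0P^\perp+\varphi_1(w)^2\Delta+O(n^{-c}).$$

Finally, $\operatorname{tr}_kP$ and $\operatorname{tr}_k\Sigma$ are within $O(n^{-\gamma})$ of $(\alpha/\alpha_k)P_k$ and $(\alpha/\alpha_k)\Sigma_k$. ∎

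### 3.2. The linearized iteration

Let $G_k=\mathcal X^*_{(k)}\mathcal X^{*T}_{(k)}$. By Lemma 3.3 with $w=P$ and a Gaussian tail bound, with high probability

$$\|G_k-\operatorname{tr}_k\Sigma\|\le n^{-c},\qquad \|\mathcal X^*\|_{\max}^2\le Cn^{1-d}\log n. \tag{3.10}$$

We work on this event. Then $G_k$ has the same range as $P_k$, its nonzero eigenvalues lie in $[c,C]$, and $\|\mathcal X^*\|_F^2=(\alpha+o(1))n$.

Call a tuple $\Theta=(\Theta_1,\dots,\Theta_d)$ *admissible* if $\Theta_k=P_k^\perp\Theta_kP_k$ for all $k$. Put

$$\|\Theta\|=\max_k\|\Theta_k\|,\qquad \iota(\Theta)=\sum_k\Theta_k^{[k]}\mathcal X^* .$$

The summands are orthogonal to each other and to the range of $P$. The $k$th has Frobenius norm comparable to $\|\Theta_k\|_F$. The orthogonal projection $Q$ onto the range of $\iota$ is

$$Q\mathcal E=\iota(\Theta(\mathcal E)),\qquad \Theta_k(\mathcal E)=P_k^\perp\mathcal E_{(k)}\mathcal X_{(k)}^{*T}G_k^+, \tag{3.11}$$

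where $G_k^+$ is the pseudoinverse. The projection onto the tangent space at $\mathcal X^*$ is $\Pi=P+Q$.

**Lemma 3.4.** *If $e=\max_k\|\mathcal E_{(k)}\|\le c$, then*

$$\mathcal H_r(\mathcal X^*+\mathcal E)-\mathcal X^*=\Pi\mathcal E+w\mathcal E+w'\mathcal X^*,\qquad \|w\|\le Ce,\quad\|w'\|\le Ce^2 .$$

*Here $w$ and $w'$ are sums of boundedly many products of boundedly many mode operators of bounded norm.*

*Proof.* Fix $k$ and write $X=\mathcal X^*_{(k)}$, $E=\mathcal E_{(k)}$ and $Y=X+E$. The Davis–Kahan theorem [6] gives $\|P_k'-P_k\|\le Ce$. Since $\sigma_{r_k+1}(Y)\le e$, we have $\|(I-P_k')YY^TG_k^+\|\le Ce^2$. Expanding $YY^T$ and using $(I-P_k')X=O(e)$, we obtain

$$P_k'P_k=P_k+\Theta_k(\mathcal E)+O(e^2).$$

With $P'=\prod_kP_k'^{[k]}$, take $w=P'-P$ and $w'=P'P-P-\sum_k\Theta_k(\mathcal E)^{[k]}P$. ∎

Let $\mathbf E_t=(\mathcal X_t-\mathcal X^*,\widetilde{\mathcal X}-\mathcal X^*)$, with the snapshot that is current at time $t$. One iteration multiplies $\mathbf E_t$ by a $2\times2$ block matrix $\mathbf L_t$, and then applies $\mathcal E\mapsto\mathcal H_r(\mathcal X^*+\mathcal E)-\mathcal X^*$ to both components. The first row of $\mathbf L_t$ is

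$$\big(I-\eta MD_{l_t},\ \ \eta MD_{l_t}-\eta D\big).$$

The second row equals the first at the end of an epoch, and is $(0,I)$ otherwise. This description is valid because $\mathcal H_r$ fixes tensors of rank at most $r$.

For a projection $V$ acting on both components, put

$$\Phi^V_{j,i}=V\mathbf L_{j-1}V\cdots V\mathbf L_iV,\qquad \Phi^V_{i,i}=V .$$

**Lemma 3.5.** *Let $p>\alpha$ and $\rho_0\in(\rho_*,1)$. In Cases I and II, with high probability, $\|\Phi^V_{j,i}\|\le C\rho_0^{j-i}$ for all $j\ge i$ and $V\in\{P,\Pi\}$.*

*Proof.* By (3.11), $Q_{\omega\omega}$ is at most $C$ times the largest squared norm of a fiber of $\mathcal X^*$. Since $Q\succeq0$, (3.10) gives $\|Q\|_{\max}\le Cn^{2-d}\log n\le n^{-\gamma}$. Conditionally on $\mathcal G$, Lemma 3.2 therefore applies to both $P$ and $\Pi$.

In Case I it gives $\|V(I-\eta D)V\|\le\rho_0$.

In Case II, a full epoch starts with equal components and multiplies them by $V-s\eta VDV+O(\eta^2)$, where the implied constant depends only on $M$ and $s$. Take $\varepsilon=\lambda_-/4$ in Lemma 3.2. For small $\eta_0$, this operator has norm at most $1-s\eta\lambda_-/2\le\rho_*^s$. The incomplete epochs at the two ends contribute a bounded factor. ∎

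### 3.3. The first iterations

The projections chosen by the HOSVD depend on $\mathcal G$. Each has at most $n^2$ parameters, which allows a union bound over all possible choices.

**Definition 3.2.** A *program* of length $\nu$ is a sequence of operators $K_0=I,K_1,\dots,K_\nu$. Each term after the first is either the sum of two earlier terms, or an earlier term multiplied on the left by some $D_l$ or by a mode operator of norm at most $n$. An operator is *simple* if it occurs in a program of length at most $\log^2n$.

**Lemma 3.6.** *Let $\chi=\log^6n$. With high probability, for all simple $K,K'$ and all $k$,*

$$\|\Xi_k(K,K')\|_F\le\chi\|K\|\|K'\|+n^{-10}.$$

*Proof.* Condition on $\xi$ and let $\nu=\lfloor\log^2n\rfloor$. A program is specified by one of at most $(C\nu^2)^\nu$ lists of instructions and by at most $\nu$ matrices of size $n\times n$. All its terms have norm at most $n^\nu$. Moving each matrix by at most $n^{-4\nu}$ moves each term by at most $\nu n^{-3\nu}$.

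The simple operators therefore have a net of that accuracy with $\exp(Cn^2\log^5n)$ elements. Apply (3.8) with $x=C'n^2\log^5n$ to all pairs from this net and to all $Z$ in a $1/2$-net of the Frobenius unit ball. On the event (3.10), passing to the net changes both sides of the claimed inequality by $o(n^{-10})$. ∎

Two consequences will be used repeatedly. If $K$ is simple, $\|K\|\le\delta$ and $\delta\ge n^{-3}$, then

$$\|(K\mathcal X^*)_{(k)}\|\le\chi\delta. \tag{3.12}$$

Under the same conditions, (3.11) gives

$$\|QK\mathcal X^*-\iota(\Theta)\|_F\le C\chi\delta,\qquad\text{where}\quad \Theta_k=P_k^\perp\operatorname{tr}_k(K\Sigma)G_k^+,\quad \|\Theta\|\le C\|K\|. \tag{3.13}$$

The logarithmic loss in (3.13) affects only the remainder.

Let $P^{(t)}$ be the product of the mode projections chosen at iteration $t$. Then $\mathcal X_t=K_t\mathcal X^*$ and $\mathcal Y_t=J_t\mathcal X^*$, where $K_0=0$ and

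$$J_t=K_t-\eta MD_{l_t}(K_t-\widetilde K)-\eta D(\widetilde K-P),\qquad K_{t+1}=P^{(t)}J_t .$$

Here $\widetilde K$ is the operator of the current snapshot. Define the *oracle* operators $K_t^\circ,J_t^\circ$ by the same recursion with $P^{(t)}$ replaced by $P$. They are polynomials in $P$ and the $D_l$, and $J_t^\circ=J_t^\circ P$. Put

$$a_t=\varphi_1(J_t^\circ),\qquad g_t=\varphi_1(J_t^\circ J_t^{\circ T})-\varphi_0(J_t^\circ J_t^{\circ T})-(1-\theta)a_t^2 .$$

For $w=J_t^\circ$, the main term in Lemma 3.3 commutes with $P_k$. Its eigenvalues on the range of $P_k$ exceed those on the complement by at least $(\alpha/\alpha_k)g_t$.

**Lemma 3.7.** *In Case I, for any $p\in(0,1)$, and in Case II, we have $g_t\ge c$ for all $t\ge0$.*

*Proof. Case I.* Let $F=P-\eta PDP$, with $F^0=P$. Then

$$K_t^\circ=P-F^t,\qquad PJ_t^\circ=P-F^{t+1},\qquad P^\perp J_t^\circ=\eta P^\perp DF^t .$$

Define

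$$m_j=\int(1-\eta\lambda)^jd\mu,\qquad \beta_j=\frac{\eta^2\alpha}{1-\alpha}\int\lambda(1-\lambda)(1-\eta\lambda)^jd\mu .$$

These numbers are nonnegative because $\eta\Lambda\le1$. From $PDP^\perp DP=PDP-(PDP)^2$ we get $\varphi_0(J_t^\circ J_t^{\circ T})=\beta_{2t}$. Hence

$$g_t=m_{2t+2}-m_{t+1}^2-\beta_{2t}+\theta(1-m_{t+1})^2. \tag{3.14}$$

Since $\int\lambda(1-\lambda)(z-\lambda)^{-1}d\mu=z(1-z)h+z+p-1$, equation (3.7) can be written as

$$\frac1{h(z)}=z-p-\frac\alpha{1-\alpha}\int\frac{\lambda(1-\lambda)}{z-\lambda}\,d\mu .$$

The substitution $1-\eta z=1/u$ turns this into the renewal identity

$$\sum_{j\ge0}m_ju^j=\Big(1-m_1u-\sum_{j\ge0}\beta_ju^{j+2}\Big)^{-1}.$$

Thus $m_j$ is the total weight of the compositions of $j$, where a part of size $1$ has weight $m_1$ and a part of size $i+2$ has weight $\beta_i$.

The compositions of $2t+2$ that have a break at $t+1$ contribute $m_{t+1}^2$. The composition with one part is not among them, and contributes $\beta_{2t}$. So $m_{2t+2}\ge m_{t+1}^2+\beta_{2t}$. Since $m_{t+1}\le m_1=1-\eta p$, (3.14) gives $g_t\ge\theta\eta^2p^2$.

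*Case II.* The proof of Lemma 3.5 gives, with high probability,

$$\|K_t^\circ-P\|\le(1+C_0\eta)\rho_*^t,\qquad \|P^\perp J_t^\circ\|\le C_0\eta,$$

where $C_0$ does not depend on $\eta$ or $t$. Let $n\to\infty$ for each fixed $t$, and use $\varphi_1(J_t^\circ J_t^{\circ T})\ge a_t^2$. We obtain

$$a_t\ge1-(1+C_0\eta)\rho_*^{t+1},\qquad g_t\ge\theta a_t^2-C_0^2\eta^2 .$$

Choose $t_0$ with $t_0\lambda_-/4\ge C_0+2C_0/\sqrt\theta$. For small $\eta_0$ and all $t\ge t_0$, we then have $a_t\ge2C_0\eta/\sqrt\theta$, and so $g_t\ge3C_0^2\eta^2$.

For $t<t_0$ we have $J_t^\circ=\eta(tPDP+DP)+O(\eta^2)$. Since $\varphi_1((PDP)^2)=p^2+v$ and $\varphi_0(DPD)=v$,

$$g_t/\eta^2=(t+1)^2(v+\theta p^2)-v+O(\eta)\ge\theta p^2/2$$

if $\eta_0$ is small. ∎

**Lemma 3.8.** *Let $t_1=O(\log\log n)$. Under the hypotheses of Lemma 3.7, with high probability, $\|K_t-K_t^\circ\|\le n^{-c}$ for all $t\le t_1$.*

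*Proof.* The polynomials $J_t^\circ$ with $t\le t_1$ are short. So Lemma 3.3 holds for all of them at once, with error at most $n^{-c_1}$ for some $c_1\in(0,1)$. All operators in the two recursions are simple and have norm at most $C^{t+1}$.

Put $\varepsilon_t=n^{-c_1}+\max_{i\le t}\|K_i-K_i^\circ\|$, and suppose that $\varepsilon_t\le n^{-c_1/2}$. Then $\|J_t-J_t^\circ\|\le C\varepsilon_t$. By (3.12), each Gram matrix $(\mathcal Y_t)_{(k)}(\mathcal Y_t)_{(k)}^T$ is within $C^{t+1}\chi^2\varepsilon_t=o(1)$ of the main term in Lemma 3.3.

Lemma 3.7 and the Davis–Kahan theorem give $\|P^{(t)}-P\|\le C^{t+1}\chi^2\varepsilon_t$. After enlarging $C$, it follows that $\varepsilon_{t+1}\le C^{t+1}\chi^2\varepsilon_t$. The product of these factors up to time $t_1$ is $\exp(O((\log\log n)^2))=n^{o(1)}$, which closes the induction. ∎

### 3.4. Contraction at later iterations

The estimate of Lemma 3.8 deteriorates at every step. It cannot be continued for the order of $\log n$ steps needed to make the error small in Frobenius norm. We replace it by a description of the error that improves with time. Let $\Gamma=\log^7n$.

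**Definition 3.3.** A tensor is *$\delta$-spread* if it is given as $K\mathcal X^*+\mathcal R$, where $K$ is simple, $\|K\|\le\delta$ and $\|\mathcal R\|_F\le\Gamma\delta$. A pair of tensors is $\delta$-spread if both components are.

Each decomposition below is built from earlier ones by a bounded number of program instructions. We keep all their operators in one growing program, and check in the proof of Theorem 3.1 that its length is $O(\log n)$.

Spread parameters add under sums. If $\mathcal E$ is $\delta$-spread and $\delta\ge n^{-3}$, the following rules hold.

- **(S1)** $\|\mathcal E\|_F\le C\sqrt n\,\delta$, and $\|\mathcal E_{(k)}\|\le2\Gamma\delta$ by (3.12).
- **(S2)** $D_l\mathcal E$ and $P\mathcal E$ are $\delta$-spread, and $Q\mathcal E$ is $C\delta$-spread by (3.13).
- **(S3)** If $\delta=O(\Gamma^{-3})$, the remainder $w\mathcal E+w'\mathcal X^*$ in Lemma 3.4 is $O(\delta/\Gamma)$-spread. Indeed, (S1) shows that it is $C\Gamma^2\delta^2$-spread.

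The next lemma says that the dynamics acts on subspace perturbations almost as a scalar. A Frobenius norm bound for this action therefore yields a spectral norm bound.

**Lemma 3.9.** *Let $w$ be a fixed polynomial in $P,Q,D_1,\dots,D_M$. With high probability, for every admissible $\Theta$ there is an admissible $\Theta'$ such that*

$$\|\Theta'\|\le(\|w\|+o(1))\|\Theta\|,\qquad \|Qw\,\iota(\Theta)-\iota(\Theta')\|_F\le C_w\chi\|\Theta\| .$$

*Proof.* By homogeneity, assume $\|\Theta\|\le1$. We first prove the second bound with

$$\|\Theta'-\kappa_w\Theta\|\le n^{-c}, \tag{3.15}$$

where $\kappa_w$ is a number that does not depend on $\Theta$.

Suppose that $w$ does not involve $Q$. By (3.13), up to a Frobenius error $C_w\chi$, the tensor $Qw\,\iota(\Theta)$ is the image under $\iota$ of the tuple with components

$$\sum_jP_k^\perp\operatorname{tr}_k\big(w\,\Theta_j^{[j]}\Sigma\big)G_k^+. \tag{3.16}$$

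The expression $\langle Z,\operatorname{tr}_k((w-\mathbb Ew)\Theta_j^{[j]}\Sigma)\rangle$ is bilinear in $(Z,\Theta_j)$. Apply (3.9) with $x=Cn^2$ on $1/4$-nets of the Frobenius and spectral unit balls. This shows that replacing $w$ by $\mathbb Ew$ changes (3.16) by at most $C_wb\le\chi$ in Frobenius norm, uniformly in $\Theta$. Replacing $\mathbb Ew$ by $\bar w$ changes it by $O(n^{-c})$ in spectral norm.

Since $P\Theta_j^{[j]}=0$, we have $\bar w\,\Theta_j^{[j]}=\varphi_0(w)\Theta_j^{[j]}$. For $j\ne k$, the matrix $\operatorname{tr}_k(\Theta_j^{[j]}\Sigma)$ is a multiple of $\Sigma_k$, which $P_k^\perp$ annihilates. For $j=k$ it equals $\Theta_k\operatorname{tr}_k\Sigma=\Theta_kG_k+O(n^{-c})$. This proves (3.15) with $\kappa_w=\varphi_0(w)$.

For a monomial $w_0Qw_1Q\cdots Qw_m$ whose factors $w_i$ do not involve $Q$, apply this case successively to $w_m,\dots,w_0$. Each Frobenius error is afterwards multiplied by a bounded operator. So the claim holds with $\kappa_w=\prod_i\varphi_0(w_i)$, and it extends to all $w$ by linearity.

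Finally, let $\Theta_1$ be an admissible partial isometry of rank $\min(r_1,n-r_1)$, and let the other components vanish. Then $\|\iota(\Theta)\|_F\ge c\sqrt n$, while $\|Qw\,\iota(\Theta)-\kappa_w\iota(\Theta)\|_F=o(\sqrt n)$. Hence $|\kappa_w|\le\|w\|+o(1)$. ∎

**Lemma 3.10.** *Let $p>\alpha$ and $\rho\in(\rho_*,1)$. In Cases I and II, for every sufficiently large fixed integer $T$, the following holds with high probability. Whenever $\mathbf E_t$ is $\delta$-spread with $n^{-2}\le\delta\le\Gamma^{-3}$, the pair $\mathbf E_{t+T}$ is $\rho^T\delta$-spread, and the intermediate pairs are $C_T\delta$-spread. The program grows by at most $C_T$ terms, and its length is assumed to remain below $\log^2n$.*

*Proof.* Fix $\rho_0\in(\rho_*,\rho)$. In this proof, constants without a subscript do not depend on $T$. Relabel the times as $0,\dots,T$. Only finitely many sequences $\mathbf L_0,\dots,\mathbf L_{T-1}$ are possible, so Lemma 3.9 holds simultaneously for all the polynomials below.

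Apply Lemma 3.4 at each step, and also to $\mathbf E_0$, whose components are unchanged by truncation. By (S2) and (S3), all intermediate pairs are $C_T\delta$-spread, and

$$\mathbf E_T-\Phi^\Pi_{T,0}\mathbf E_0\quad\text{is }(C_T\delta/\Gamma)\text{-spread}. \tag{3.17}$$

Write $\mathbf E_0=\mathbf K\mathcal X^*+\mathbf R$. By Lemma 3.5, $\|\Phi^\Pi_{T,0}\mathbf R\|_F\le C\rho_0^T\Gamma\delta$.

For the other part, expand each factor $\Pi=P+Q$, and group the terms by the first and last occurrences of $Q$:

$$\Phi^\Pi_{T,0}=\Phi^P_{T,0}+\sum_{0\le i\le j\le T}U_j\,Q\,\Phi^\Pi_{j,i}\,Q\,U_i' .$$

Here $U_j=\Phi^P_{T,j+1}\mathbf L_j$ and $U_i'=\mathbf L_{i-1}\Phi^P_{i-1,0}$, with $U_T=U_0'=I$. The blocks of these operators are polynomials in $P$ and the $D_l$ alone. By Lemma 3.5, $\|U_j\|\le C\rho_0^{T-j}$ and $\|U_i'\|\le C\rho_0^i$.

We apply one summand to $\mathbf K\mathcal X^*$ in three stages, allowing Frobenius errors of size $C_T\chi\delta$.

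1. By (3.13), each component of $QU_i'\mathbf K\mathcal X^*$ has the form $\iota(\Theta)$ with $\|\Theta\|\le C\rho_0^i\delta$.
2. By Lemmas 3.9 and 3.5, applying $Q\Phi^\Pi_{j,i}$ gives components $\iota(\Theta')$ with $\|\Theta'\|\le C\rho_0^j\delta$.
3. Applying $U_j$ gives components $K'\mathcal X^*$ with $K'$ simple and $\|K'\|\le C\rho_0^T\delta$.

Also $\|\Phi^P_{T,0}\mathbf K\|\le C\rho_0^T\delta$. Summing, and using (3.17), we find that $\mathbf E_T$ is spread with parameter

$$\big(C(T+1)^2\rho_0^T+C_T\chi/\Gamma\big)\delta .$$

For large $T$, the first term in parentheses is at most $\rho^T/2$. For fixed $T$, the second tends to zero. ∎

**Theorem 3.1.** *Let $d\ge3$, let $\mathcal X^*$ satisfy (2.1) and (2.2), and let its entries be sampled as in Section 2 with a fixed ratio*

$$p>\alpha_1\cdots\alpha_d .$$

*Run Algorithm 2.1 in Case I or Case II, and let $\rho\in(\rho_*,1)$. There is a constant $C$, independent of $n$, such that with probability tending to one as $n\to\infty$,*

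$$\|\mathcal X_t-\mathcal X^*\|_F\le C\rho^t\|\mathcal X^*\|_F\qquad\text{for all }t\ge0. \tag{3.18}$$

*Proof.* Fix $\rho_0\in(\rho_*,\rho)$. Choose $T$ so that Lemma 3.10 applies and Lemma 3.5 gives $\|\Phi^\Pi_{t+T,t}\|\le\rho^T/2$ for all $t$. Since $\|\mathcal X^*\|_F\ge c\sqrt n$, it suffices to show that $\|\mathbf E_t\|_F\le C\rho^t\sqrt n$.

*Early iterations.* The oracle errors evolve by $\Phi^P$, so $\|K_t^\circ-P\|\le C\rho_0^t$ by Lemma 3.5. By Lemma 3.8, there is a constant $C_1$ such that $\mathbf E_t$ is $C_1\rho^t$-spread, with zero remainder, for $t=O(\log\log n)$. We use this up to the first time $t_1$ at which $C_1\rho^{t_1}\le\Gamma^{-3}$.

*Intermediate iterations.* Apply Lemma 3.10 at the times $t_1,t_1+T,t_1+2T,\dots$. At each of them $\mathbf E_t$ is $C_1\rho^t$-spread. Stop at the first such time $t_2$ with $C_1\rho^{t_2}<n^{-2}$. There are $O(\log n)$ applications, so the program has length $O(\log n)$, as required. By (S1), the desired bound holds up to time $t_2$, and $\|\mathbf E_{t_2}\|_F\le Cn^{-3/2}$.

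*Late iterations.* The remainder in Lemma 3.4 has Frobenius norm at most $C\sqrt n\,\|\mathcal E\|_F^2$. So whenever $\|\mathbf E_t\|_F\le Cn^{-3/2}$,

$$\|\mathbf E_{t+T}\|_F\le\big(\rho^T/2+C_T/n\big)\|\mathbf E_t\|_F\le\rho^T\|\mathbf E_t\|_F .$$

The intermediate errors are at most $C_T\|\mathbf E_t\|_F$. Induction from $t_2$ completes the proof. ∎

One iteration takes $O(n^{d+1})$ arithmetic operations and $d$ symmetric eigendecompositions of size $n$. By Theorem 3.1, relative accuracy $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ iterations, uniformly in $n$.

## 4. The Error Curve and the Recovery Threshold

Following [15], we measure the error by $\mathrm{RSE}_t=\|\mathcal X_t-\mathcal X^*\|_F/\|\mathcal X^*\|_F$.

**Theorem 4.1.** *Under the model of Section 2, run TIHT from zero with $0<\eta\le1/\Lambda$. For every $p\in(0,1)$ and every fixed $t$,*

$$\mathrm{RSE}_t^2\longrightarrow\int(1-\eta\lambda)^{2t}\,d\mu(\lambda)$$

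*in probability as $n\to\infty$, where $\mu$ is given by (3.6). As $t\to\infty$, this limit decreases to $(1-p/\alpha)_+$. If $p>\alpha$, then (3.18) fails for every $\rho<1-\eta\lambda_-$.*

*Proof.* By Lemma 3.8, $\mathcal X^*-\mathcal X_t$ is within $o(\sqrt n)$ of $F^t\mathcal X^*$ in Frobenius norm. Apply Lemma 3.3 to $w=F^t$, for which $u_0=0$ and $u_1=m_{2t}$. Taking traces gives $\|F^t\mathcal X^*\|_F^2=(\alpha m_{2t}+o(1))n$, which proves the first assertion.

The numbers $m_{2t}$ decrease to $\mu(\{0\})$. If $p>\alpha$, the support of $\mu$ begins at $\lambda_-$, so $m_{2t}^{1/(2t)}\to1-\eta\lambda_-$. For any $C$ and any smaller $\rho$, the bound (3.18) is therefore violated at some fixed $t$ with high probability. ∎

The converse is the usual dimension count.

**Proposition 4.1.** *Under the model of Section 2, let $p<\alpha$. Let $\widehat{\mathcal X}$ be any estimator, which may also use the factors $B_k$. Then $\mathbb P(\widehat{\mathcal X}=\mathcal X^*)\to0$, and*

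$$\frac{\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|_F^2}{\mathbb E\|\mathcal X^*\|_F^2}\ge\theta^d\Big(1-\frac p\alpha\Big)-o(1).$$

*Proof.* Given the labels, the data are $\operatorname{tr}D$ linear functionals of $\mathcal G$. With high probability their common kernel has dimension at least $(\alpha-p-o(1))N$. The component of $\mathcal G$ in this kernel is standard normal and independent of the data. The linear map (2.1) multiplies squared norms by at least $n^{1-d}\theta^d$. Both claims follow, since $\mathbb E\|\mathcal X^*\|_F^2=(\alpha+o(1))n$. ∎

For orthonormal factors we may take $\theta=1$. The lower bound then equals the limit in Theorem 4.1. In this case TIHT is asymptotically optimal at every sample ratio, when first $n\to\infty$ and then $t\to\infty$.

The table evaluates our formulas at the proportions of the three largest Tucker ranks in [15, Fig. 4.5(a)], where $n=200$ and $p=0.3$. The values are limits for TIHT with $\eta=1/\Lambda$, not simulation results.

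| Tucker rank | $\alpha$ | Limiting behavior |
|---|---|---|
| $(50,50,50)$ | $0.016$ | exact recovery at rate $0.541$ |
| $(100,100,100)$ | $0.125$ | exact recovery at rate $0.928$ |
| $(150,150,150)$ | $0.422$ | no recovery; the RSE curve levels off near $0.54$ |

## 5. Conclusion

For tensors of order at least three with proportional Tucker ranks, a Gaussian core and well-conditioned, strongly incoherent factors, the recovery threshold of TIHT and of small-step TSVRG is the parameter count. The proof covers the truncated HOSVD and the zero initial tensor, and uses no restricted isometry property.

Several questions remain. We treat constant steps, whereas the experiments of [15] use Barzilai–Borwein steps. Our step bound for TSVRG is not explicit, and we do not show that TSVRG is faster than TIHT. The randomness of the core is essential to Lemma 3.6. Deterministic cores, ranks of order $o(n)$, CP rank constraints and exact recovery at the critical ratio $p=\alpha$ are not covered.

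## References

[1] G.W. Anderson and B. Farrell, Asymptotically liberating sequences of random unitary matrices, *Adv. Math.*, **255** (2014).

[2] C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, *Ann. of Math.*, **190** (2019).

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] E.J. Candès and T. Tao, The power of convex relaxation: Near-optimal matrix completion, *IEEE Trans. Inf. Theory*, **56** (2010).

[5] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields*, **138** (2007).

[6] C. Davis and W.M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.*, **7** (1970).

[7] L. Ding and Y. Chen, Leave-one-out approach for matrix completion: Primal and dual analysis, *IEEE Trans. Inf. Theory*, **66** (2020).

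[8] R. Grotheer, S. Li, A. Ma, D. Needell, and J. Qin, Stochastic iterative hard thresholding for low-Tucker-rank tensor recovery, arXiv:1909.10132.

[9] M. Haikin, R. Zamir, and M. Gavish, Random subsets of structured deterministic frames have MANOVA spectra, *Proc. Natl. Acad. Sci. USA*, **114** (2017).

[10] P.R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.*, **144** (1969).

[11] P. Jain, R. Meka, and I. Dhillon, Guaranteed rank minimization via singular value projection, *Adv. Neural Inf. Process. Syst.*, **23** (2010).

[12] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *Adv. Neural Inf. Process. Syst.*, **26** (2013).

[13] D. Kunisky, Generic MANOVA limit theorems for products of projections, arXiv:2301.09543.

[14] J. Li and M.K. Ng, Tensor completion using subspace information, arXiv:2609.24501.

[15] L. Li, C. Xu, J. Lu, N. Han, and L. Shen, Stochastic variance reduced gradient for tensor recovery, *J. Comput. Math.* (2025), doi:10.4208/jcm.2508-m2024-0288.

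[16] A. Montanari and N. Sun, Spectral algorithms for tensor completion, *Comm. Pure Appl. Math.*, **71** (2018).

[17] H. Rauhut, R. Schneider, and Ž. Stojanac, Low rank tensor recovery via iterative hard thresholding, *Linear Algebra Appl.*, **523** (2017).

[18] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, **18** (2013).

[19] J. Tanner and K. Wei, Normalized iterative hard thresholding for matrix completion, *SIAM J. Sci. Comput.*, **35** (2013).

[20] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi, Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements, *J. Mach. Learn. Res.*, **23** (2022).

[21] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.

[22] T. Vu, E. Chunikhina, and R. Raich, On local linear convergence rate of iterative hard thresholding for matrix completion, *IEEE Trans. Signal Process.*, **70** (2022).

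[23] H. Wang, J. Chen, and K. Wei, Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion, *J. Mach. Learn. Res.*, **24** (2023).

[24] D. Xia and M. Yuan, On polynomial time methods for exact low-rank tensor completion, *Found. Comput. Math.*, **19** (2019).
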